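# Comparing Unlabeled Graphs via Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The *edit distance* between two graphs on $n$ nodes is the least number of edge insertions and deletions that makes them isomorphic. We show that it can be approximated from subquadratic linear sketches, computed separately and with no knowledge of how the nodes correspond. Specifically:

1. Multiply the adjacency matrix of each of two simple undirected graphs by its own random sign matrix with $\tilde O(\epsilon^{-3}\sqrt n)$ columns. With high probability, the sign matrices and the products determine the number of mismatched edges up to a factor $1\pm\epsilon$ *for all $n!$ alignments simultaneously*.
2. For every $q\ge2$, a sketch that is linear modulo $q$ needs $\Omega(n^{3/2})$ bits merely to decide isomorphism of multigraphs with multiplicities below $q$.

The first result gives a single-pass algorithm for dynamic graph streams that $(1+\epsilon)$-approximates the edit distance, and finds a corresponding alignment, in $\tilde O(\epsilon^{-3}n^{3/2})$ bits. Decoding fits in this space but takes exponential time. Comparable space was previously known for deciding whether the distance is zero. The second result does not cover integer measurements of simple graphs, so it is only evidence that the exponent in the first is optimal.

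## 1 Introduction

Ahn, Guha, and McGregor [1] asked how much of the structure of a graph survives a random linear projection. One of their models was the Johnson–Lindenstrauss lemma [7], which says that distances between vectors survive. That lemma applies directly to two graphs whose nodes carry the same names. Structure, however, does not depend on names, and the natural way to compare two structures is to align them as well as possible first. In this paper we prove a Johnson–Lindenstrauss type theorem for this comparison.

Let $G$ and $H$ be simple undirected graphs on $[n]$ with adjacency matrices $A$ and $B$. An *alignment* is a permutation $\pi$ of $[n]$, and
$$\operatorname{cost}(\pi)=|\{(u,v):A_{uv}\ne B_{\pi(u)\pi(v)}\}|.$$
The edit distance is $\frac12\min_\pi\operatorname{cost}(\pi)$. The difficulty is that the measurements are fixed before the best alignment is known. Moreover, both graphs may be dense and incompressible while the distance is tiny.

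**Isomorphism in Streams.** When one graph is known in full, Levi and Medina [10] decide isomorphism in one pass and $\tilde O(n)$ space. When both are streamed, a recent preprint [15] gives a one-pass turnstile algorithm that uses $O(n^{3/2}\log n)$ bits and either finds an isomorphism or reports that there is none. This is the closest earlier result. For constant $\epsilon$, we approximate the distance at every scale for an additional polylogarithmic factor. We know of no earlier subquadratic sketch that achieves any constant approximation factor.

**Approximate Isomorphism.** Computing the edit distance exactly is NP-hard [5]. Sampling gives approximations with additive error $\epsilon n^2$ [2], and it distinguishes isomorphic pairs from pairs at distance $\epsilon n^2$ [4, 12]. These guarantees say nothing about distances such as $n$ or $n^{3/2}$.

### 1.1 Our Results and Roadmap.

Section 2 describes the sketch, the obstacles to decoding it, and two probabilistic tools. The remaining sections contain our results.

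1. *Upper bound:* For simple graphs, $O(\epsilon^{-3}\sqrt n\log^{21}n)$ non-adaptive matrix–vector products per graph determine the whole cost function up to $1\pm\epsilon$, with probability $1-1/n$. Section 3 reduces the task to alignments near a small set of references. Section 4 estimates the cost of such alignments. Section 5 combines the two and gives the streaming algorithm, whose decoder runs in exponential time. We have not optimized the logarithmic factors.
2. *Lower bound:* Section 6 shows that sketches that are linear modulo $q$ need $\Omega(n^{3/2})$ bits to decide isomorphism of multigraphs with multiplicities in $\{0,\dots,q-1\}$.

## 2 Alignment in Sketch Space

We identify $\pi$ with the matrix satisfying $\pi e_v=e_{\pi(v)}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The columns of $A$ and $B$ are $a_v$ and $b_v$. A *sign matrix of width $k$* is an $n\times k$ matrix with independent uniform entries $\pm1/\sqrt k$.

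Suppose we hold $X,Y,AX$ and $BY$. We have $\operatorname{cost}(\pi)=\|B\pi-\pi A\|_F^2$, and since $B$ is symmetric,
$$Y^T(B\pi-\pi A)X=(BY)^T\pi X-Y^T\pi(AX).$$
So we hold a two-sided sketch of the error matrix of every alignment. (A similar identity tests symmetry from matrix–vector products [14].) Its norm estimates the cost of any one fixed alignment. There are two obstacles to handling all alignments.

1. *Low-Rank Errors Can Hide:* A sketch of width $k$ can misjudge a rank-one matrix with probability $2^{-O(k)}$, which is much larger than $1/n!$. A matrix spread over $\rho$ singular values tolerates a union bound over roughly $2^{\rho k}$ events, a trade-off familiar from [8]. We will split the error by rank and replace each low-rank piece by a piece of *another* alignment, taken from a short list.
2. *Cheap Alignments Can Be Far Apart:* The replacement works only near a reference alignment, while a nearly symmetric graph has many very different cheap alignments. We will show that much of their difference can be accounted for exactly.

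**The Sketch.** Let $0<\epsilon\le1$, $\ell=\lceil\log_2n\rceil$ and $\Delta=\lceil\sqrt n\rceil$. Let $r=2^J$ be the least power of two with $J\ge0$ and $r\ge\epsilon\sqrt n$. Choose powers of four
$$k_0=\Theta(\ell^9r/\epsilon^2),\qquad k=\Theta(\ell^{11}k_0/\epsilon^2),$$
with sufficiently large constants. Take independent sign matrices $X_0,Y_0$ of width $k_0$ and $X_i,Y_i$ of width $k$, for $1\le i\le2\ell+1$. We store these matrices and all products $AX_i$ and $BY_i$.

The total width is $K=k_0+(2\ell+1)k$. If this exceeds $3n$, we use width $3n$ instead. A union bound over binary vectors then shows that every row of $A$ and $B$ can be recovered, except with probability $2n4^{-n}\le1/n$. Hence we assume $K\le3n$. In particular, $n$ is large and $\epsilon\ge n^{-1/2}$.

For any $\pi_0$ we may *relabel by $\pi_0$*: replace $B$ by $\pi_0^TB\pi_0$, each $Y_i$ by $\pi_0^TY_i$, and each alignment $\pi$ by $\pi_0^{-1}\pi$. This can be done on the sketch. It preserves costs and turns $\pi_0$ into the identity.

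**Two Tools.** The first is the matrix deviation inequality, specialized to signs.

**Lemma 2.1** (Liaw, Mehrabian, Plan, Vershynin [11])**.** *There is a constant $c$ such that the following holds for every bounded $\mathcal T\subset\mathbb R^n$, every $u\ge0$ and a sign matrix $X$ of any width $k'$. With probability at least $1-2e^{-u^2}$,*
$$\sup_{y\in\mathcal T}\big|\|X^Ty\|-\|y\|\big|\le\frac{c}{\sqrt{k'}}\Big(\mathbb E\sup_{y\in\mathcal T}\langle g,y\rangle+u\sup_{y\in\mathcal T}\|y\|\Big),$$
*where $g$ is a standard Gaussian vector.*

Let $\mathcal T_A$ be the convex hull of $0$ and the unit vectors $(a_u-a_v)/\|a_u-a_v\|$ with $a_u\neq a_v$. Define $\mathcal T_B$ likewise. For these sets the expectation in the lemma is $O(\sqrt\ell)$. So there is $\eta=\Theta(\sqrt{\ell/k_0})$ such that each $X_i$, with probability $1-n^{-3}$, satisfies
$$\big|\|X_i^Ty\|-\|y\|\big|\le\eta\qquad\text{for all }y\in\mathcal T_A .$$
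We then call $X_i$ *faithful*. We use the same term for $Y_i$ and $\mathcal T_B$. Our parameters make $\eta\sqrt r$ an arbitrarily small constant multiple of $\epsilon/\ell^4$.

The second tool is a form of the Hanson–Wright inequality that needs the operator norm of only one of the two matrices. The proof uses standard decoupling, as in [13].

**Lemma 2.2.** *Fix matrices $C,C'$ of the same shape with $n$ columns, and $\theta,t>0$. For a sign matrix $X$ of width $k$, each of the following holds with probability at least $1-2e^{-t}$:*

*(a) $|\langle CX,C'X\rangle-\langle C,C'\rangle|\le2\theta\|C'\|^2(\|CX\|_F^2+\|C\|_F^2)+t/(\theta k)$.*

*(b) $\|CX\|_F^2\le3\|C\|_F^2+8t\|C\|^2/k$.*

*Proof.* Let $N=C'^TC$, let $x$ be uniform in $\{\pm1\}^n$, and let $I$ be a uniform subset of $[n]$. Write $x_I$ for $x$ with the coordinates outside $I$ set to zero. Then
$$x^TNx-\operatorname{tr}N=4\,\mathbb E_I[x_I^TNx_{I^c}],\qquad\|Nx\|^2+\|N\|_F^2=4\,\mathbb E_I\|Nx_{I^c}\|^2.$$
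Given $I$ and $x_{I^c}$, Hoeffding's lemma yields $\mathbb E\exp(\pm4\theta x_I^TNx_{I^c}-8\theta^2\|Nx_{I^c}\|^2)\le1$. By Jensen's inequality,
$$\mathbb E\exp\big(\pm\theta(x^TNx-\operatorname{tr}N)-2\theta^2(\|Nx\|^2+\|N\|_F^2)\big)\le1.$$
Multiply over the $k$ columns of $\sqrt kX$ and apply Markov's inequality. Since $\|Nx\|\le\|C'\|\|Cx\|$ and $\|N\|_F\le\|C'\|\|C\|_F$, this gives (a). For (b), assume $C\ne0$, take $C'=C$ and $\theta=1/(4\|C\|^2)$, and rearrange. □

## 3 Reference Alignments

### 3.1 Distances and Twins

**Definition 1.** *The* displacement *between two alignments is*
$$\delta(\pi,\pi')=\|B(\pi-\pi')\|_F^2+\|(\pi-\pi')A\|_F^2.$$
*They are* twins *if every column of $B(\pi-\pi')$ and every row of $(\pi-\pi')A$ has at most $\Delta$ nonzero entries.*

Relabeling preserves both notions. Note that $\delta(\sigma,\mathrm{id})=\sum_vd(v,\sigma(v))$, where
$$d(u,v)=\|a_u-a_v\|^2+\|b_u-b_v\|^2.$$
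Since the graphs are simple, $d$ is a sum of Hamming distances and satisfies the triangle inequality.

**Lemma 3.1.** *With probability $1-O(n^{-3})$, the matrices $X_0,Y_0$ are faithful and $(X_0,AX_0,Y_0,BY_0)$ determines the following for all $\pi,\pi'$:*

1. *a value $\tilde\delta(\pi,\pi')\in(1\pm3\eta)\,\delta(\pi,\pi')$;*
2. *whether $\pi$ and $\pi'$ are twins and, if so, the exact value of $\operatorname{cost}(\pi)-\operatorname{cost}(\pi')$.*

*Proof.* Faithfulness gives every $\|a_u-a_v\|^2$ and $\|b_u-b_v\|^2$ up to $1\pm3\eta$. Displacements are sums of these.

If $z\ne a_u-a_v$, then $X_0^Tz=X_0^T(a_u-a_v)$ with probability at most $2^{-k_0}$. Take a union bound over $u,v$ and the at most $(2n+1)^\Delta$ vectors $z\in\{0,\pm1\}^n$ with at most $\Delta$ nonzero entries. We learn which differences $a_u-a_v$ are this sparse, and we recover those that are. The same holds for $B$. In particular, we recognize twins.

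Relabel so that the twins are $\mathrm{id}$ and $\sigma$. Then
$$\operatorname{cost}(\mathrm{id})-\operatorname{cost}(\sigma)=2\langle B\sigma,\sigma A\rangle-2\langle B,A\rangle=2\sum_v\big\langle b_{\sigma(v)}-b_v,\ (\sigma+I)a_v\big\rangle.$$
The vectors $b_{\sigma(v)}-b_v$ are known, and they sum to zero around each cycle of $\sigma$. On a cycle through $v_0$ we may therefore replace $a_v$ by $a_v-a_{v_0}$. That vector is a sum of known sparse differences along the cycle. □

From now on we condition on the event in Lemma 3.1.

### 3.2 Covering the Cheap Alignments

Fix a scale $M\ge1$. The next lemma labels nodes by their adjacency to a small sample, as in [2, 4]. We then shorten the cycles of the alignment so that the error is proportional to $M$, however small $M$ is.

**Lemma 3.2.** *There are $N_0=\exp(\Theta(\sqrt n\ell^2))$ and $\Lambda_0=\Theta(\ell M)$, depending only on $n$ and $M$, with the following property. The alignments of cost at most $M$ can be partitioned into at most $N_0$ classes so that, whenever $\pi$ and $\pi_0$ share a class, $\pi$ has a twin $\hat\pi$ with $\delta(\hat\pi,\pi_0)\le\Lambda_0$.*

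*Proof.* Let $s=\lceil24\sqrt n\ln n\rceil$. For an alignment $\pi$ and a sequence $T\in[n]^s$, define the binary strings $\alpha(v)=(A_{vj})_{j\in T}$ and $\beta(v)=(B_{v\pi(j)})_{j\in T}$. Write $|\cdot|$ for the number of nonzero entries. Call $T$ *good* for $\pi$ if:

1. $\|a_u-a_v\|^2\le\max\{\Delta,\frac{2n}s|\alpha(u)-\alpha(v)|\}$ for all $u,v$, and likewise for $b$ and $\beta$;
2. $\sum_v|\alpha(v)-\beta(\pi(v))|\le E$, where $E=2sM/n$.

For uniform $T$, the Chernoff bound shows that the first condition fails with probability at most $1/n$. If $\operatorname{cost}(\pi)\le M$, Markov's inequality shows that the second fails with probability at most $1/2$. So we may choose a good $T$ for each such $\pi$, and classify $\pi$ by $(T,\pi(T))$. There are at most $N_0=n^{2s}$ classes.

Two alignments in a class have the same $\alpha$ and $\beta$. Relabel so that $\pi_0=\mathrm{id}$ and $\pi=\sigma$, and put $\lambda(v)=(\alpha(v),\beta(v))$. The second condition, applied to both alignments, gives
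$$\sum_v|\lambda(\sigma(v))-\lambda(v)|\le4E.$$
Call $v$ a *jump* if $\lambda(\sigma(v))\ne\lambda(v)$. Let $S$ consist of the jumps and their images, so $|S|\le8E$. Let $\hat\sigma$ fix every node outside $S$ and send each node of $S$ to the next node of $S$ on its $\sigma$-cycle.

The permutations $\sigma$ and $\hat\sigma$ agree on jumps, and both preserve $\lambda$ at all other nodes. Hence $\lambda\circ\hat\sigma=\lambda\circ\sigma$ and $\lambda\circ\hat\sigma^{-1}=\lambda\circ\sigma^{-1}$. By the first condition they are twins, and
$$\delta(\hat\sigma,\mathrm{id})=\sum_{v\in S}d(v,\hat\sigma(v))\le2\Delta\cdot8E+\frac{2n}s\cdot4E=O(\ell M).\qquad\square$$

The decoder does not know these classes, but it can test the following relation.

**Definition 2.** *An alignment $\sigma$ is* near *$\pi_0$ if $\tilde\delta(\sigma,\pi_0)\le2\Lambda_0$. We say $\pi_0$* serves *$\pi$ if some twin of $\pi$ is near $\pi_0$.*

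Every member of a class serves the whole class. If $\sigma$ is near $\pi_0$, then $\delta(\sigma,\pi_0)\le4\Lambda_0$.

**Lemma 3.3.** *Given a set $\mathcal C$ of alignments of cost at most $M$, the decoder can select $\exp(O(\sqrt n\ell^2))$* references *in $\mathcal C$ that together serve all of $\mathcal C$.*

*Proof.* We sample and filter, in the style of [9], because this can later be done in small space. Let $\mathcal U\subseteq\mathcal C$ be the set not yet served. If $|\mathcal U|\le16N_0^2$, select all of it and stop.

Otherwise, sample from $\mathcal U$ with a pairwise independent hash function, at a rate $p$ that is a power of two between $8N_0^2/|\mathcal U|$ and $16N_0^2/|\mathcal U|$. By Chebyshev's inequality, a class with $m$ members in $\mathcal U$ is missed with probability at most $1/(pm)$. So at most $N_0/p\le|\mathcal U|/(8N_0)$ alignments remain unserved in expectation.

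By Markov's inequality, some hash function selects at most $64N_0^2$ alignments and leaves at most $|\mathcal U|/(2N_0)$ unserved. Use the first such function and repeat. There are $O(\sqrt n\ell)$ rounds. □

## 4 Estimating the Cost Near a Reference

Fix the references for scale $M$. Let $X,Y$ be fresh sign matrices of width $k$, and put $\Lambda=4\ell\Lambda_0=\Theta(\ell^2M)$. We describe the estimator for one reference, relabeled to be the identity. Thus $D=B-A$ satisfies $\|D\|_F^2\le M$.

Let $\sigma$ be near the identity and put $L=\sigma-I$. Expanding $\|D+BL-LA\|_F^2$ gives
$$\operatorname{cost}(\sigma)=\|D\|_F^2+\delta(\sigma,\mathrm{id})+2F(L),\tag{1}$$
where $F(L)=\langle D,BL\rangle-\langle D,LA\rangle-\langle BL,LA\rangle$.

### 4.1 Factoring an Alignment

**Lemma 4.1.** *From $\sigma$ alone one can compute $n\times n$ matrices $U,V$ with $L=UV^T$ such that every column is zero or of the form $e_u-e_v$, and*
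$$\|U\|^2,\ \|V\|^2\le2\ell,\qquad\|AU\|_F^2+\|BU\|_F^2\le\Lambda,\qquad\|AV\|_F^2+\|BV\|_F^2\le\Lambda.$$

*Proof.* Suppose $u\to v\to w$ lies on a nontrivial cycle, possibly with $u=w$. Sending $u$ to $w$ and making $v$ a fixed point subtracts $(e_v-e_w)(e_u-e_v)^T$ from the permutation matrix. Record the two factors as columns of $U$ and $V$.

In one round, do this for the second, fourth, sixth, … node of every nontrivial cycle. A cycle of length $m$ shrinks to length $\lceil m/2\rceil$. So we reach the identity within $\ell$ rounds, using at most $n$ columns, and we pad with zero columns.

Within a round the pairs $\{v,w\}$ are disjoint, so these columns of $U$ form a matrix of squared norm at most $2$. The sum of their values $d(v,w)$ is at most the current displacement from the identity. By the triangle inequality this displacement never increases, so it is at most $4\Lambda_0$. The same holds for the pairs $\{u,v\}$. Now sum over the rounds. □

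By Cauchy–Schwarz, for every $w$ with $\|w\|\le1$,
$$AUw,\ AVw\in\sqrt\Lambda\,\mathcal T_A,\qquad BUw,\ BVw\in\sqrt\Lambda\,\mathcal T_B.\tag{2}$$
Faithful matrices therefore preserve the lengths of all these vectors up to an additive $\eta\sqrt\Lambda$.

### 4.2 Bands and Their Representatives

The decoder knows the four matrices $X_0^TAU$, $X_0^TAV$, $Y_0^TBU$ and $Y_0^TBV$. Let $\Omega$ be the sum of $C^TC$ over these four matrices $C$. By faithfulness $\operatorname{tr}\Omega\le4\Lambda$, so its $i$th largest eigenvalue is at most $4\Lambda/i$.

Order an orthonormal eigenbasis of $\Omega$ by decreasing eigenvalue. For $j<J$, let the columns of $W_j$ be the eigenvectors numbered $2^j,\dots,2^{j+1}-1$. Let $W_J$ contain the rest. Then
$$\sum_jW_jW_j^T=I,\qquad\|W_j^T\Omega W_j\|\le4\Lambda/2^j.\tag{3}$$

The *$j$th band* of $\sigma$ is $(U_j,V_j)=(UW_j,VW_j)$. Thus $L=\sum_jU_jV_j^T$. By (2), (3), faithfulness and $\eta^2\le1/r$,
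$$\|U_j\|^2,\|V_j\|^2\le2\ell,\qquad\|C\|_F^2\le\Lambda\ \text{ and }\ \|C\|^2\le9\Lambda/2^j\ \text{ for }C\in\{AU_j,AV_j,BU_j,BV_j\}.\tag{4}$$

**Definition 3.** *For $j<J$, the* signature *of the $j$th band consists of $X_0^TAU_j$, $X_0^TAV_j$, $Y_0^TBU_j$ and $Y_0^TBV_j$, with each entry rounded to a multiple of $\eta\sqrt{\Lambda/k_0}$. Its* representative *$(\hat U_j,\hat V_j)$ is the $j$th band of the lexicographically first alignment that is near the same reference and whose $j$th band has the same signature. The last band represents itself.*

A signature has $4k_02^j$ entries, each with $\operatorname{poly}(n)$ possible values. Representatives satisfy (4), and they are chosen without looking at $X$ or $Y$.

Put $\hat L=\sum_j\hat U_j\hat V_j^T$. This matrix is assembled from different alignments and need not be close to $L$. Nevertheless, it has almost the same value of $F$.

**Lemma 4.2.** $|F(L)-F(\hat L)|=O(\eta\sqrt r\,\ell^2\Lambda)$.

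*Proof.* Concatenate the bands into $\bar U=[U_0\cdots U_J]$ and $\bar V$, and the representatives into $\hat U$ and $\hat V$. All four matrices have operator norm $O(\ell)$.

Fewer than $r$ columns of $\bar U-\hat U$ are nonzero. By (2), each column of $A(\bar U-\hat U)$ lies in $2\sqrt\Lambda\,\mathcal T_A$. Its image under $X_0^T$ has length at most $\eta\sqrt\Lambda$, because the signatures agree. By faithfulness, the column has length at most $3\eta\sqrt\Lambda$. Therefore, with $\kappa=3\eta\sqrt r\le1$,
$$\|A(\bar U-\hat U)\|_F\le\kappa\sqrt\Lambda,\qquad\|A\bar U\|_F,\ \|A\hat U\|_F\le2\sqrt\Lambda.$$
The same bounds hold with $B$ in place of $A$, and with $V$ in place of $U$.

Since $A$ and $B$ are symmetric,
$$F(\bar U\bar V^T)=\langle D\bar V,B\bar U\rangle-\langle D\bar U,A\bar V\rangle-\langle\bar U^TB\bar U,\ \bar V^TA\bar V\rangle,$$
and likewise for $\hat U,\hat V$. As $D=B-A$, passing to representatives changes the first two terms by $O(\kappa\Lambda)$. For the third term,
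$$\bar U^TB\bar U-\hat U^TB\hat U=\big(B(\bar U-\hat U)\big)^T\bar U+\hat U^TB(\bar U-\hat U)$$
has Frobenius norm $O(\kappa\ell\sqrt\Lambda)$, while each matrix on the left has Frobenius norm $O(\ell\sqrt\Lambda)$. The same is true of the factor involving $A$. So the third term changes by $O(\kappa\ell^2\Lambda)$. □

### 4.3 The Sketch-Based Estimator

Let $P_j=B\hat U_j\hat V_j^T$ and $Q_j=\hat U_j\hat V_j^TA$. Put $P=\sum_jP_j=B\hat L$ and $Q=\sum_jQ_j=\hat LA$. For each of these matrices $N$, and for $N=D$, the decoder can compute $\mathcal S(N)=Y^TNX$ from $X,Y,AX,BY$. Following (1), it outputs
$$\operatorname{est}(\sigma)=\|\mathcal S(D)\|_F^2+\tilde\delta(\sigma,\mathrm{id})+2\langle\mathcal S(D),\mathcal S(P)-\mathcal S(Q)\rangle-2\langle\mathcal S(P),\mathcal S(Q)\rangle.$$

**Lemma 4.3.** *With probability $1-O(n^{-3})$ over $X,Y$, the following holds for every reference, every $\sigma$ near it, and all $N,N'\in\{D,P_0,\dots,P_J,Q_0,\dots,Q_J\}$:*
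$$|\langle\mathcal S(N),\mathcal S(N')\rangle-\langle N,N'\rangle|=O\big(\ell\Lambda\sqrt{\ell k_0/k}\big).$$

*Proof.* Give $P_j$ and $Q_j$ *level* $j$, and give $D$ level $0$. There is $h=\Theta(\ell k_0)$ such that, over all references and all $\sigma$, at most $e^{2^jh}$ matrices have level $j$. For $j<J$, this follows by counting references and signatures. For $j=J$, there are at most $2\cdot n!$ matrices $P_J,Q_J$ per reference, and $rk_0\ge n$.

Whenever we apply Lemma 2.2 to one or two matrices whose highest level is $j$, we take $t=3\cdot2^jh$. There are $O(e^{2\cdot2^jh})$ such applications. So all of them, over all $j$, succeed except with probability $O(e^{-h})$. When an application uses the randomness of one of $X,Y$, we condition on the other. We also assume that $X$ and $Y$ are faithful, and note that $k\ge3h$.

*Norm bounds.* By (2), (4) and faithfulness, $X^TA\hat V_j$ and $Y^TB\hat U_j$ have squared operator norm at most $16\Lambda/2^j$. Their squared Frobenius norms are at most $2\Lambda$, by faithfulness applied to the columns in Lemma 4.1. Hence there is $\Gamma=O(\ell\Lambda)$ such that
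$$\|C\|_F^2\le\Gamma\quad\text{and}\quad\|C\|^2\le\Gamma/2^j\qquad\text{for }C\in\{P_j,\ Y^TP_j,\ Q_j,\ Q_jX\}.\tag{5}$$
Lemma 2.2(b) gives $\|DX\|_F^2\le11M$. So we may assume that $D$ satisfies the same bounds as $Q_0$, and we treat it as a matrix of that type.

Now apply Lemma 2.2(b) to $P_j$ and $Y^TP_j$ using $X$, and to the transposes of $Q_j$ and $Q_jX$ using $Y$. Together with (5), this shows that every $N$ under consideration satisfies
$$\|NX\|_F^2,\quad\|Y^TN\|_F^2,\quad\|Y^TNX\|_F^2\ \le\ 11\Gamma.\tag{6}$$

*Inner products.* Let $N'$ have level $j$ and let $N$ have level at most $j$. Put $\theta=2^j\sqrt{h/k}/\Gamma$. Suppose first that $N'$ is of type $Q$. By Lemma 2.2(a), (5) and (6),
$$|\langle NX,N'X\rangle-\langle N,N'\rangle|\le2\theta\cdot\frac\Gamma{2^j}\cdot12\Gamma+\frac{3\cdot2^jh}{\theta k}=27\,\Gamma\sqrt{h/k}.$$
Apply the lemma again, now to $(NX)^T$ and $(N'X)^T$ using $Y$. Since $\|N'X\|^2\le\Gamma/2^j$,
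$$|\langle Y^TNX,Y^TN'X\rangle-\langle NX,N'X\rangle|\le47\,\Gamma\sqrt{h/k}.$$
If $N'$ is of type $P$, apply $Y$ first and $X$ second, using $\|Y^TN'\|^2\le\Gamma/2^j$. □

There are $O(\ell^2)$ pairs $N,N'$. So by (1) and Lemmas 3.1, 4.2 and 4.3, the error of the estimator is
$$O\big(\eta\sqrt r\,\ell^2\Lambda+\ell^3\Lambda\sqrt{\ell k_0/k}\big)=M\cdot O\big(\sqrt{\ell^9r/k_0}+\sqrt{\ell^{11}k_0/k}\big).$$
Our choice of $k_0$ and $k$ gives the following.

**Theorem 4.1.** *With probability $1-O(n^{-3})$ over $X,Y$, we have $|\operatorname{est}(\sigma)-\operatorname{cost}(\sigma)|\le\epsilon M/8$ for every reference and every $\sigma$ near it.*

## 5 Edit Distance

**Descending Through the Scales.** Each scale supplies the set of cheap alignments that the next scale needs. As in the connectivity algorithm of [1], every stage uses a fresh sketch. See Figure 1.

> **Algorithm ALL-ALIGNMENTS**
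>
> 1. Let $\mathcal C$ be the set of all alignments, and let $M=4^\ell$.
> 2. For $i=1,\dots,2\ell+1$:
>    - (a) Select references for $\mathcal C$ by Lemma 3.3.
>    - (b) For each $\pi\in\mathcal C$, take the first reference that serves $\pi$ and the first twin $\hat\pi$ of $\pi$ near it. Using $X_i,Y_i$, set $c(\pi)=\operatorname{est}(\hat\pi)+[\operatorname{cost}(\pi)-\operatorname{cost}(\hat\pi)]$. The bracket is given by Lemma 3.1.
>    - (c) For each $\pi\in\mathcal C$ with $c(\pi)>3M/8$, report $c(\pi)$ and remove $\pi$ from $\mathcal C$.
>    - (d) Halve $M$.
> 3. Report $0$ for every alignment still in $\mathcal C$.

Figure 1: The ALL-ALIGNMENTS Algorithm

We maintain the invariant that every alignment in $\mathcal C$ has cost at most $M$. It holds initially because $4^\ell\ge n^2$. The references in stage $i$ are independent of $X_i,Y_i$. So Theorem 4.1 gives $|c(\pi)-\operatorname{cost}(\pi)|\le\epsilon M/8$ throughout $\mathcal C$.

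An alignment that stays has cost at most $M/2$, which preserves the invariant. An alignment that is removed has cost more than $M/4$, so its reported value has relative error at most $\epsilon$. The last stage has $M=1$, and its survivors have cost zero. The total failure probability is $O(\ell n^{-3})\le1/n$.

**Reducing the Workspace.** The sets in Figure 1 need not be stored. We store only the hash functions from Lemma 3.3, which we find in order by exhaustive search. There are $O(\sqrt n\ell^2)$ of them over all stages, and each takes $O(n\ell)$ bits.

An alignment is selected in a round if it is still unserved and the hash function picks it. It is unserved after the round if it was unserved before and no selected alignment serves it. It belongs to $\mathcal C$ if it survived the previous stage. These rules define a recursion of depth $O(\sqrt n\ell^2)$. Each frame holds $O(1)$ permutations and counters, so the stack uses $\tilde O(n^{3/2})$ bits.

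Testing Definition 2 and evaluating $\operatorname{est}$ do not call this recursion. Twins and representatives are found by enumeration, and entries of large matrix products are recomputed when needed.

It remains to avoid exact eigenvectors. Section 4 stays valid if the identity in (3) holds up to $n^{-5}$ in operator norm and the constant $4$ becomes $5$. Indeed, the norm bounds change by constant factors and $F$ changes by $O(\ell n^{-3})=o(\epsilon M)$. To meet these conditions, round the first $r-1$ eigenvectors to multiples of $n^{-8}$, obtaining $W=[W_0\cdots W_{J-1}]$, and let $W_J=I-WW^T$. The decoder takes the first $W$ of this precision that meets the conditions. Storing $W$ takes $O(nr\ell)$ bits. The conditions are semidefiniteness tests on rational matrices, and these can be read off from characteristic polynomials in polylogarithmic space [3].

We have proved our main result.

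**Theorem 5.1.** *For $0<\epsilon\le1$ there is $K=O(\epsilon^{-3}\sqrt n\log^{21}n)$ with the following property. Let $A,B$ be the adjacency matrices of any two simple undirected graphs on $[n]$, and let $X,Y\in\{\pm1\}^{n\times K}$ be independent and uniform. With probability at least $1-1/n$, a decoder given $(X,AX)$ and $(Y,BY)$ returns a value in $(1\pm\epsilon)\operatorname{cost}(\pi)$ for every alignment $\pi$. The decoder uses $\tilde O(nK)$ bits of space and exponential time.*

An edge update changes two rows of $AX$ or $BY$. Running the decoder with accuracy $\epsilon/3$ and minimizing over $\pi$ gives the streaming algorithm.

**Theorem 5.2.** *There is a single-pass, $\tilde O(\epsilon^{-3}n^{3/2})$-space algorithm that, given a dynamic stream defining two simple undirected graphs, returns with probability $1-1/n$ a $(1\pm\epsilon)$-approximation of their edit distance and an alignment of cost at most $1+\epsilon$ times the minimum. Its post-processing takes exponential time.*

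Since Theorem 5.1 covers all alignments at once, the minimum may be taken over any family chosen after the stream. For example, we may prescribe node colors or a partial correspondence. The alignments reported as $0$ are exactly the isomorphisms, so two sketches of one graph determine its automorphism group. Finally, row $v$ of $AX$ depends only on the neighbors of $v$. With public randomness, it therefore suffices for each node to send one message of $\tilde O(\epsilon^{-3}\sqrt n)$ bits to a referee.

## 6 A Lower Bound

An *$m$-bit sketch modulo $q$* is a random homomorphism from pairs of edge-multiplicity vectors over $\mathbb Z_q$ to an abelian group of order at most $2^m$. The decoder sees the homomorphism and its value. We show that, under a random alignment, the measurements of the two graphs have too little in common. Logarithms in this section are binary.

Let $\mathcal G$ be the group of pairs $g=(g_1,g_2)$ of signed $s\times s$ permutation matrices, where $s\ge2$. It acts on $\mathbb Z_q^{s\times s}$ by $gZ=g_1Zg_2^T$. The next proof uses the extremal argument behind Harder–Narasimhan filtrations [6].

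**Lemma 6.1.** *If $\Sigma,\Sigma'$ are subgroups of $\mathbb Z_q^{s\times s}$ of order at most $2^m$, then*
$$\mathbb E_g\log|\Sigma\cap g\Sigma'|\le4s+m^2/(s-1)^2.$$

*Proof.* For a subgroup $S$, let
$$f(S)=\mathbb E_g\log|S\cap g\Sigma'|-\frac m{(s-1)^2}\log|S|.$$
We have $|S+S'|\,|S\cap S'|=|S|\,|S'|$, and $(S+S')\cap C\supseteq(S\cap C)+(S'\cap C)$ for every subgroup $C$. Hence $f(S+S')+f(S\cap S')\ge f(S)+f(S')$. So the sum $S$ of all maximizers of $f$ is a maximizer, and it is invariant under $\mathcal G$. It suffices to show that $f(S)\le4s$.

Suppose some $Z\in S$ has $c=Z_{uv}-Z_{u'v}-Z_{uv'}+Z_{u'v'}\ne0$. Subtract from $Z$ its image under the swap of rows $u,u'$. From the result, subtract its image under the swap of columns $v,v'$. This shows that $c(e_u-e_{u'})(e_v-e_{v'})^T\in S$. By invariance, $S$ contains $c(e_i-e_s)(e_j-e_s)^T$ for all $i,j<s$. These matrices have distinct subset sums, so $\log|S|\ge(s-1)^2$ and $f(S)\le0$.

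Otherwise all such sums $c$ vanish on $S$, so each $Z\in S$ is determined by its first row and column. Negating a row shows that $2(Z_{uv}-Z_{uv'})=0$ on $S$. Negating a column then shows that $4Z_{uv}=0$. Thus $|S|\le4^{2s-1}$ and $f(S)\le4s$. □

**Theorem 6.1.** *Let $q\ge2$. Any sketch modulo $q$ that decides, with probability $2/3$, whether two $n$-node multigraphs with multiplicities in $\{0,\dots,q-1\}$ are isomorphic has $\Omega(n^{3/2})$ bits.*

*Proof.* By constantly many repetitions, assume error probability $\gamma=2^{-10}$. Let $s=\lfloor(n-3)/6\rfloor$ be large. For $Z\in\mathbb Z_q^{s\times s}$, the multigraph $G(Z)$ has row nodes $(u,\pm)$ and column nodes $(v,\pm)$. The multiplicity between row node $(u,a)$ and column node $(v,b)$ is $abZ_{uv}\bmod q$. All other nodes are isolated. Choose $Z$ and $g$ uniformly, and let $\pi$ be the permutation underlying $g_1$.

*The sketch reveals little about $\pi$.* The sketch of $(G(Z),G(gZ))$ is $\phi(Z)+\psi(gZ)$ for two homomorphisms $\phi,\psi$. Let $\Sigma,\Sigma'$ be the annihilators of their kernels under the entrywise pairing, which $\mathcal G$ preserves. These subgroups have the same orders as the images of $\phi$ and $\psi$.

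For fixed $g$, the pair $(\phi(Z),\psi(gZ))$ is uniform on $|\Sigma+g^{-1}\Sigma'|$ values out of $|\Sigma|\,|\Sigma'|$. Its mutual information with $g$ is therefore at most $\mathbb E_g\log|\Sigma\cap g^{-1}\Sigma'|$. Let $\mathcal O$ consist of this pair, $g_2$, and the randomness of the algorithm. The last two are independent of $\pi$, so Lemma 6.1 gives
$$I(\pi;\mathcal O)\le4s+m^2/(s-1)^2.$$

*A correct decoder learns much about $\pi$.* Given $u,w\in[s]$, color the two graphs as follows. The nodes $(u,\pm)$ of the first graph and $(w,\pm)$ of the second get color $1$. The column nodes get distinct colors $2,\dots,2s+1$, matched according to $g_2$. All other row nodes get color $2s+2$.

To enforce the colors, add to each graph a path $p_1,\dots,p_{2s+2}$ and a hub adjacent to the whole path. Join each node of color $i$ to $p_i$. The hub is the unique node with the most neighbors, and the two ends of the path have different degrees. So every isomorphism preserves colors. By linearity, $\mathcal O$ determines the decoder's answer on this instance.

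If $w=\pi(u)$, the graphs are isomorphic. Otherwise they can be isomorphic only if rows $u$ and $\pi^{-1}(w)$ of $Z$ agree up to sign, which has probability at most $2^{1-s}$. So the decoder accepts $w=\pi(u)$ with probability at least $1-\gamma$. It accepts an independent uniform $w$ with probability at most $\gamma+1/s+2^{1-s}\le2\gamma$. By data processing for relative entropy,
$$I(\pi(u);\mathcal O)\ge(1-\gamma)\log\frac1{2\gamma}-1>7.5.$$
Thus the entropy of $\pi$ given $\mathcal O$ is at most $s(\log s-7.5)$, while its entropy is $\log s!\ge s(\log s-1.5)$. Therefore $I(\pi;\mathcal O)\ge6s$, and $m^2\ge2s(s-1)^2$. □

For $q=2$, Theorem 6.1 concerns parity measurements of simple graphs. For larger $q$, it uses multigraphs. It therefore does not prove that Theorem 5.2 is optimal, and we leave open whether integer measurements of simple graphs can beat $n^{3/2}$.
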